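# Binary Interactive Error-Correcting Codes Achieve the Optimal Erasure Resilience 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive error-correcting code lets the receiver talk back to the sender, while an adversary may erase a fraction of all bits sent in either direction. Over the binary alphabet, previous constructions tolerate a fraction $3/5$ of erasures, or $6/11$ at positive rate, and no construction can exceed $2/3$. The optimal fraction has remained open. In this paper, we determine it for every division of the communication between the two parties. If the sender transmits a fraction $a$ of the bits, the optimal resilience is $\mathfrak R(a)=\min\{a,1-a/2\}$, so the overall optimum is exactly $2/3$. Our protocols are deterministic and approach these values with positive rate and a constant number of rounds. The main tool has a counterpart in the analysis of Factorized AdaBoost.MH. A sender who can only list-decode the feedback transmits her coordinate of a balanced vote vector on the few inputs that her list mentions.

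## 1 Introduction

A binary code with many codewords cannot correct more than half of its bits being erased. Some two codewords differ in about half of their positions or fewer, and the adversary can erase exactly those positions. Noiseless feedback removes this barrier. The receiver, Bob, names two inputs that he cannot tell apart, and the sender, Alice, answers with complementary words for them.

Noiseless feedback is a strong assumption. Gupta, Kalai and Zhang (2022) therefore introduced *interactive error-correcting codes* (iECCs), in which Bob's bits can also be erased and count toward the length. Feedback now has a price, since every bit that Bob sends enlarges the adversary's budget. They nevertheless constructed a binary iECC that tolerates a fraction $3/5-\varepsilon$ of erasures, and proved that $2/3$ cannot be exceeded. Gupta and Zhang (2022) obtained positive rate at resilience $6/11-\varepsilon$. Gupta, Guruswami and Zhang (2023, Section 1.2.2) record the optimal resilience as an open problem.

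The difficulty lies in partly erased feedback. If at most half of Bob's word arrives, Alice may have several candidates for his question. She cannot answer all of them perfectly, and if she answers none, the adversary has disabled the feedback at half price.

This paper shows that she can answer all of them well enough. Let $\mathfrak R(a)$ be the optimal resilience when Alice sends a fraction $a$ of the bits. We prove
$$
\mathfrak R(a)=\min\Big\{a,\;1-\frac a2\Big\},\qquad\text{and hence}\qquad \max_a\mathfrak R(a)=\frac23 .
$$

Our construction has a parallel in the analysis of Factorized AdaBoost.MH by Zou and Xu (2026). They use balanced or nearly balanced vote vectors on $q$ classes, whose coordinates have correlation $-1/(q-1)$ or $-1/q$ according to the parity of $q$. They then reduce $q$ to an *effective class number*, determined by the classes that actually occur. We treat Alice's possible inputs as classes. Her effective classes are her own input and the rivals named in her list, and she sends her coordinate of a balanced vector on them. The negative correlation pays for the feedback bits that the adversary left unerased, for every list size except two. For lists of size two, we recover the missing amount from a third candidate or from Bob, who uses a nearly balanced vector of his own. A boosting-type reweighting of pairs of candidates combines these estimates.

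Section 2 gives the model, Section 3 states the results, Section 4 explains the construction, and Section 5 concludes. Appendix A discusses related work. Appendices B, C and D contain the complete proofs.

## 2 Problem Setup

**Notations.** We write $[K]=\{1,\dots,K\}$ and represent bits by $\pm1$. The unordered pair of distinct inputs $x,y$ is written $xy$. For random signs, $\operatorname{agr}(X_1,\dots,X_j)$ is the probability that they are all equal. A word *matches* a partly erased word if the two coincide on every delivered position.

Alice holds an input $x\in[K]$. A *protocol* has a fixed length $n$ and a fixed order of speaking. Every transmitted bit is a deterministic function of the speaker's view. The adversary knows the input and the protocol, and may replace any bit by an erasure symbol. The speaker is not told which bits were erased.

The protocol *tolerates* $\theta$ if Bob outputs $x$ whenever at most $\theta n$ bits are erased in total. Its *share* is the fraction of the $n$ bits sent by Alice.

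For rational $a\in(0,1)$, define
$$
\mathfrak R(a)=\sup\{\theta:\ \text{for every }K\ge2\text{, some protocol of share }a\text{ tolerates }\theta\}.
$$
Let $\mathfrak R$ be the same supremum with no condition on the share. The open problem is the following.

> What is the largest fraction $\mathfrak R$ of adversarial erasures that a binary iECC can tolerate? In particular, is the upper bound $2/3$ tight?

To our knowledge, the best previous bounds are $3/5\le\mathfrak R\le2/3$ (Gupta, Kalai and Zhang, 2022).

## 3 Main Theorems

We first state the construction, which is the new part of the characterization.

**Theorem 3.1 (Lower Bound for $\mathfrak R(a)$).** *For every rational $a\in(0,1)$, every $\varepsilon\in(0,1)$ and every $K\ge2$, there is a protocol of share $a$ that tolerates*
$$
\min\{a,\,1-a/2\}-\varepsilon .
$$
*It has $O_\varepsilon(1)$ rounds and length $O_{a,\varepsilon}(\log K)$.*

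The converse consists of the two attacks behind the $2/3$ bound of Gupta, Kalai and Zhang (2022). We include its short proof for completeness.

**Theorem 3.2 (Upper Bound for $\mathfrak R(a)$).** *If a protocol with $K\ge2$ inputs and share $a$ tolerates $\theta$, then*
$$
\theta<\min\Big\{a,\;1-\frac a2+\frac{a}{2(K-1)}\Big\}.
$$

Together, the two theorems settle the problem.

**Theorem 3.3 (Exact Value of the Erasure Resilience).** *For every rational $a\in(0,1)$, we have $\mathfrak R(a)=\min\{a,1-a/2\}$. Moreover, $\mathfrak R=2/3$.*

**Remark 3.4.** If Bob sends a fraction $b\le1/3$ of the bits, the optimal resilience is $1/2+b/2$. Thus any positive fraction of erasable feedback improves on ordinary codes.

The table compares Theorem 3.1 with the earlier constructions.

| Construction | Resilience | Rate |
|---|---|---|
| No interaction | $1/2-\varepsilon$ | positive |
| Gupta and Zhang (2022) | $6/11-\varepsilon$ | positive |
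| Gupta, Kalai and Zhang (2022) | $3/5-\varepsilon$ | vanishing |
| Theorem 3.1 with $a=2/3$ | $2/3-\varepsilon$ (optimal) | positive |

Our result is information-theoretic. The codebooks come from the probabilistic method, and we do not claim running time polynomial in $\log K$.

## 4 Proof Sketch of the Lower Bound

In each round, Bob sends a word and Alice replies. Consider two executions with inputs $x\ne y$ that look the same to Bob. In a given round, let $\beta$ be the fraction of Alice's word that is delivered. Let $\eta^x$ and $\eta^y$ be the fractions of Bob's word delivered in the two executions. Theorem 3.1 follows if, on average over the rounds and up to a small error,
$$
4\beta+\eta^x+\eta^y\le2. \tag{4.1}
$$

At each position of Alice's word, give every input $z$ an independent label $u_z$, uniform on $[-1,1]$. These labels are part of the codebook. Define
$$
D_{xy}=\operatorname{sign}(u_x-u_y).
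$$
If Bob asks about the pair $xy$, the ideal answers are $D_{xy}$ and $D_{yx}=-D_{xy}$. Every delivered bit differs from exactly one of them. Hence $\beta\le e_x+e_y$, where $e_x$ is the fraction of positions at which Alice with input $x$ departs from her ideal answer. It therefore suffices to ensure
$$
4e_x+\eta^x\le1 \tag{4.2}
$$
in each execution separately.

If Alice decodes the question, then $e_x=0$. If she hears nothing, she sends $\operatorname{sign}(u_x)$ and has $e_x=1/4$. In between, she has a nonempty set $N$ of possible rivals. Sort $N\cup\{x\}$ by label, assign $+1$ to the upper half and $-1$ to the lower half, and toss a fair coin for the middle element if there is one. The result is a balanced or nearly balanced vote vector. Let $V_{x,N}$ be its $x$-coordinate, so that $V_{x,\{y\}}=D_{xy}$. Put
$$
\kappa_d=\begin{cases}1/d,& d\text{ odd},\\ 1/(d+1),& d\text{ even}.\end{cases}
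$$
This sequence is non-increasing, and $-\kappa_d$ is the correlation used by Zou and Xu (2026) for $d+1$ classes.

**Lemma 4.1 (Balanced Vote on the Effective Classes).** *For every $y\in N$,*
$$
\mathbb P[V_{x,N}\ne D_{xy}]=\frac{1-\kappa_{|N|}}4 .
$$

For a list of size $d$, condition (4.2) thus becomes $\eta^x\le\kappa_d$. If Bob's words were independent and uniform, $d$ of them would agree on a fraction $2^{1-d}$ of the positions. Now $2^{1-d}\le\kappa_d$ for every $d\ne2$. For $d=2$ we have $e_x=1/6$ and $\eta^x=1/2$, so we must lower the first number to $1/8$ or the second to $1/3$.

*Bob has at least three candidates.* A delivered bit must also agree with the word of a third candidate. This lowers the effective error from $1/6$ to $1/8$ (Lemma B.3). Bob announces a distribution over pairs and obtains (4.1) on average over that distribution. Exponential reweighting then gives it for every pair.

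*Bob has two candidates.* If Alice's false hypothesis is a distribution, she leans toward the pair, and her error is at most $1/8$. Suppose instead that both her hypotheses are pairs. If Bob cannot identify her list, the adversary has paid for this ambiguity, and her effective error is halved (Lemma B.4). If he can identify it, he makes his next word negatively correlated with the false hypothesis, which gives $\eta^x\le1/3$ (Lemma B.5). There is one exception, in which the bound is only $4/9$. Alice can recognize it and compensates by biasing her reply. These corrections telescope over the rounds (Lemma B.9).

## 5 Conclusion

We proved that the erasure resilience of binary interactive error-correcting codes is $2/3$, and determined it for every share of the communication. Asymptotically, the adversary can do no better than to silence Alice, or to silence Bob and erase half of Alice's bits. The construction answers all the questions in a decoded list at once with a balanced vote vector. Its analysis uses the fact that delivered bits are correct, and it does not determine the resilience against bit flips.

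## References

- E. R. Berlekamp. *Block Coding with Noiseless Feedback.* PhD thesis, MIT, 1964.
- M. Braverman, K. Efremenko, G. Kol, R. R. Saxena and Z. Zhang. Round-vs-resilience tradeoffs for binary feedback channels. *ITCS*, 2025.
- K. Efremenko, G. Kol, R. R. Saxena and Z. Zhang. Binary codes with resilience beyond 1/4 via interaction. *FOCS*, 2022.
- Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.
- M. Gupta, V. Guruswami and R. Y. Zhang. Binary error-correcting codes with minimal noiseless feedback. *STOC*, 2023. arXiv:2212.05673.
- M. Gupta, Y. T. Kalai and R. Y. Zhang. Interactive error correcting codes over binary erasure channels resilient to $>1/2$ adversarial corruption. *STOC*, 2022. arXiv:2111.04181.
- M. Gupta and R. Y. Zhang. Positive rate binary interactive error correcting codes resilient to $>1/2$ adversarial erasures. arXiv preprint, 2022.
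- M. Gupta and R. Y. Zhang. A new upper bound on the maximal error resilience of interactive error-correcting codes. arXiv:2305.04376, 2023.
- B. Haeupler, P. Kamath and A. Velingker. Communication with partial noiseless feedback. *APPROX/RANDOM*, 2015.
- J. Hirvonen, J. Rybicki, S. Schmid and J. Suomela. Large cuts with local algorithms on triangle-free graphs. *Electronic Journal of Combinatorics*, 2017.
- M. Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 1960.
- J. B. Shearer. A note on bipartite subgraphs of triangle-free graphs. *Random Structures & Algorithms*, 1992.
- X. Zou and J. Xu. Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH. arXiv:2608.01091, 2026.

## A Related Works

**Codes with noiseless feedback.** Berlekamp (1964) showed that feedback raises the binary resilience against bit flips from $1/4$ to $1/3$. Haeupler, Kamath and Velingker (2015), Gupta, Guruswami and Zhang (2023), and Braverman et al. (2025) limit the amount of feedback or its number of rounds. In these models the adversary cannot alter the feedback.

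**Interactive error-correcting codes.** The closest works are those of Gupta, Kalai and Zhang (2022) and Gupta and Zhang (2022). We keep their general plan, in which Bob list-decodes and steers two candidates toward complementary words. They convey Bob's question gradually, using very few feedback words. We send the whole question in every round and let Alice act on a list. For bit flips, Efremenko et al. (2022) showed that interaction beats $1/4$, and Gupta and Zhang (2023) improved the upper bound.

**Balanced votes and local cuts.** The negative correlation of balanced vectors underlies the bound of Plotkin (1960). Zou and Xu (2026) combine it with a reduction to the effective classes to compute the minimax edge of Factorized AdaBoost.MH. In our setting, different executions have different effective classes. We couple all their vote vectors through one random order. Bob's rule of reversing a sign that agrees with both its neighbors is a variant of the local cut algorithms of Shearer (1992) and Hirvonen et al. (2017). The reweighting of pairs is the exponential-weights method of Freund and Schapire (1997).

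## B Proof of the Lower Bound

Fix $\delta=\varepsilon/30$ and set
$$
L=\lceil1/\delta\rceil,\qquad J=\lceil 2L/\delta\rceil,\qquad Q=\lceil J^2/\delta\rceil,\qquad T=\lceil J/\delta^2\rceil .
$$
By adding unused inputs, we may assume $K\ge J$.

An *announcement* is either a *pair* of inputs or a *mixture*. A mixture is a probability distribution on pairs whose probabilities are multiples of $1/Q$. A mixture concentrated on one pair is regarded as different from that pair.

Sections B.1 and B.2 describe one random position of each party's codebook. Section B.3 samples the codebooks and defines the protocol.

### B.1 Alice's Votes

Draw the labels $u_z$ as in Section 4. Independently, for every mixture $m$, draw a pair from $m$ and order it uniformly at random as $(p_m,q_m)$.

The *rival* of $x$ under the pair $xy$ is $y$. The rival of $x$ under a mixture $m$ is $p_m$ if $x=q_m$, and is $q_m$ otherwise.

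A *state* $\alpha$ consists of an input $x$ and either the symbol *long* or a list of $d\in[L]$ distinct announcements. Every pair in the list must contain $x$. Each state has a vote $F_\alpha\in\{\pm1\}$ and a number $h(\alpha)$, defined below. Different states use independent coins.

1. A long state votes $\operatorname{sign}(u_x)$ and has $h=0$.
2. A state with $d\ne2$ votes $V_{x,N}$, where $N$ is the set of rivals of $x$ under the listed announcements. It has $h=\kappa_d$.
3. A state with $d=2$ picks one of its announcements and votes $D_{xr}$, where $r$ is the rival under that announcement. It has $h=1/2$. The pick is made as follows.
   - *Two mixtures.* Each is picked with probability $1/2$.
   - *A mixture $m$ and a pair.* We call the state *mixed*. It picks $m$ with probability $0$ if $x=p_m$, with probability $3/4$ if $x=q_m$, and with probability $3/8$ otherwise.
   - *Two pairs $m,m'$.* We call the state *contested*. It also carries two flags $b(m),b(m')\in\{0,1\}$, and picks $m'$ with probability $\frac12+\frac{b(m)-b(m')}{12}$.

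Since $(p_m,q_m)$ is in random order, a mixed state picks its mixture with overall probability $3/8$, independently of the labels. A state *covers* $m$ if it is long or its list contains $m$.

Suppose that $\alpha$ has input $x$, covers $m$, and is long or has $d\neq2$. Condition on all the ordered pairs, and let $y$ be the rival of $x$ under $m$. Then
$$
\mathbb P[F_\alpha=-D_{xy}]\le\frac{1-h(\alpha)}4 . \tag{B.1}
$$
For a list, this follows from Lemma 4.1 and $|N|\le d$. For a long state, the event says that $u_x,u_y$ have the same sign and $|u_x|<|u_y|$, which has probability $1/4$.

**Lemma B.1 (Few Candidates Survive).** *The votes of $j$ states with distinct inputs have agreement at most $2L/(j+1)$.*

*Proof.* Condition on the ordered pairs. If all the votes are $+1$, then the input with the smallest of the $j$ labels votes $+1$. Fix one of the inputs $x$, and consider the event that it has the smallest label and votes $+1$.

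If its state is long, this event has probability $2^{-j}/j\le1/(j(j+1))$. Otherwise one of its at most $L$ rivals must have an even smaller label. That rival lies outside the $j$ inputs, so the probability is at most $L/(j(j+1))$. Sum over $x$, and treat the value $-1$ in the same way. ∎

For distinct $x,y,w$, the votes $D_{xw}$ and $D_{xy}$ differ exactly on
$$
\mathcal E=\{u_w<u_x<u_y\}
$$
and on its mirror image $\mathcal E'=\{u_y<u_x<u_w\}$. Each event has probability $1/6$. Negating all labels and all coins for middle elements negates every vote. Hence, for every state $\alpha$,
$$
\mathbb P[D_{xw}=F_\alpha=-D_{xy}]=\tfrac13\,\mathbb P[F_\alpha=+1\mid\mathcal E]. \tag{B.2}
$$
This also holds after conditioning on the ordered pairs.

**Lemma B.2 (A Third Vote).** *For $z\ne y$ and a nonempty set $N\not\ni z$, let $\phi(N)=\mathbb P[V_{z,N}=+1\mid\mathcal E]$.*

*(a) If $y\in N$, then $\phi(N)\le1/2$. Also, $\mathbb P[u_z>0\mid\mathcal E]\le1/2$.*

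*(b) If $z\ne x$, then $\phi(N)\le3/4$ for every $N$, and $\phi(\{y\})\le1/4$.*

*Proof.* First let $z=w$. Exchanging $u_w$ and $u_y$ maps $\mathcal E$ to $\mathcal E'$, and does not decrease $V_{w,N}$. So
$$
\phi(N)\le\mathbb P[V_{w,N}=+1\mid\mathcal E']=1-\phi(N).
$$
The same argument applies to $\operatorname{sign}(u_w)$. Moreover, $\phi(\{y\})=0$.

Now let $z\ne w$, and let $N^*$ be the image of $N$ under the transposition of $w$ and $y$. Negating all labels and then exchanging those of $w$ and $y$ preserves $\mathcal E$. It follows that
$$
\phi(N)+\phi(N^*)=1,\qquad \mathbb P[u_z>0\mid\mathcal E]=\tfrac12 .
$$
If $N^*=N$, then $\phi(N)=1/2$. Otherwise, name the two sets so that $y\in N$ and $w\in N^*$, and use the same coin for both. On $\mathcal E$ we have $V_{z,N}\le V_{z,N^*}$, so $\phi(N)\le1/2$. This proves (a).

These two votes can differ only if $u_w<u_z<u_y$. For $z\ne x$, this has conditional probability $1/2$. Therefore $\phi(N^*)-\phi(N)\le1/2$, which gives $\phi(N^*)\le3/4$. Finally, $\phi(\{y\})=\mathbb P[u_z>u_y\mid\mathcal E]=1/4$. ∎

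**Lemma B.3 (At Least Three Candidates).** *Let $S\subseteq[K]$ with $|S|\ge3$, and let $m$ be a mixture supported on pairs inside $S$. For each $v\in S$, let $\alpha_v$ be a state with input $v$ that covers $m$. Then*
$$
4\operatorname{agr}(F_{\alpha_v}:v\in S)\le\sum_{xy}m(xy)\,\big(2-h(\alpha_x)-h(\alpha_y)\big).
$$

*Proof.* Write $F_v=F_{\alpha_v}$. None of the states is contested, because they all cover a mixture. Condition on $\{p_m,q_m\}=\{x,y\}$, and fix $z\in S\setminus\{x,y\}$. If all the votes agree, their value is $-D_{xy}$ or $-D_{yx}$. By symmetry between $x$ and $y$, it suffices to prove
$$
\mathbb P[F_x=F_z=-D_{xy}]\le\frac{1-h(\alpha_x)}4 . \tag{B.3}
$$
This follows from (B.1) unless $\alpha_x$ has a list $\{m,m'\}$ of size two. In that case the right side is $1/8$.

Condition further on all the ordered pairs, and let $w$ be the rival of $x$ under $m'$. If $w=y$, the event is impossible. Otherwise, by (B.2), its probability is
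$$
\tfrac13\cdot\mathbb P[\alpha_x\text{ picks }m']\cdot\psi,\qquad\text{where }\psi=\mathbb P[F_z=+1\mid\mathcal E].
$$
Lemma B.2 gives $\psi\le3/4$ in all cases. If $m'$ is a mixture, the probability is therefore at most $\frac13\cdot\frac12\cdot\frac34=\frac18$. If $m'$ is a pair, we consider the two equally likely orders.

- Let $(p_m,q_m)=(y,x)$. Then $\alpha_x$ picks $m'$ with probability $1/4$, and we obtain at most $\frac13\cdot\frac14\cdot\frac34=\frac1{16}$.
- Let $(p_m,q_m)=(x,y)$. Then the rival of $z$ under $m$ is $y$. If $\alpha_z$ is long or has $d\ne2$, Lemma B.2(a) gives $\psi\le1/2$. If it has $d=2$, it picks $m$ with probability at least $3/8$, and Lemma B.2(b) gives $\psi\le\frac38\cdot\frac14+\frac58\cdot\frac34=\frac9{16}$. We obtain at most $\frac13\cdot\frac9{16}=\frac3{16}$.

The average of $1/16$ and $3/16$ is $1/8$, which proves (B.3). ∎

**Lemma B.4 (Two Candidates).** *Let $\alpha$ be a state with input $x$ that covers the pair $xy$.*

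*(a) If $\alpha$ is not contested, then $\mathbb P[F_\alpha=-D_{xy}]\le(1-h(\alpha))/4$.*

*(b) Suppose that $\alpha$ is contested, has list $\{xy,xw\}$, and picks $xw$ with probability $\lambda$. Then $\mathbb P[F_\alpha=-D_{xy}]=\lambda/3$.*

*(c) In the situation of (b), let $\alpha'$ be a state with input $x$ that covers $xy$ and is long or has a different list. Then $\mathbb P[F_\alpha=F_{\alpha'}=-D_{xy}]\le\lambda/6$.*

*Proof.* A vote $D_{xr}$ differs from $D_{xy}$ with probability $1/3$ if $r\neq y$, and never if $r=y$. This gives (b). It also gives the bound $\frac38\cdot\frac13=\frac18$ for a mixed state. The other cases of (a) follow from (B.1).

For (c), the pick of $\alpha$ is independent of the labels and of $F_{\alpha'}$. By (B.2), it suffices to show that $\mathbb P[F_{\alpha'}=+1\mid\mathcal E]\le1/2$.

If $\alpha'$ is long or has $d\ne2$, apply Lemma B.2(a) with $z=x$. If it has $d=2$, then on $\mathcal E$ it votes $-1$ whenever it picks $xy$. A mixed state picks its other announcement with probability only $3/8$. For a contested state, the other announcement is $xw'$ with $w'\notin\{w,y\}$, and $\mathbb P[D_{xw'}=+1\mid\mathcal E]=1/2$. ∎

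### B.2 Bob's Votes

A *signal* $(m,A)$ consists of an announcement $m$ and a set $A$ of *guards*. A mixture has no guards. The guards of a pair $xy$ are other pairs: at most one of the form $xw$, and at most one of the form $yw'$.

Give every announcement $m$ an independent uniform sign $s_m$. Independently, rank all announcements in a uniformly random order. The vote $W(m,A)$ is defined as follows.

1. With no guards, the vote is $s_m$.
2. With one guard $m'$, the vote is $s_m$ with probability $2/3$ and $-s_{m'}$ with probability $1/3$. Each signal uses its own independent coin.
3. With two guards $m',m''$, the vote is $-s_m$ if $s_m=s_{m'}=s_{m''}$ and $m$ is not ranked first among the three. Otherwise it is $s_m$.

If three pairs form a triangle and guard one another, the last rule gives them a nearly balanced vote vector. In that rule, the sign is reversed with probability $1/6$. Consequently, every signal with at least one guard satisfies
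$$
\mathbb E[W(m,A)\,s_r]=\begin{cases}2/3,& r=m,\\ -1/3,& r\in A,\\ 0,&\text{otherwise}.\end{cases} \tag{B.4}
$$

Fix an input $x$, and consider signals whose announcement is a mixture or a pair containing $x$. Such a signal is *plain* if it has no guards, *inward* if some guard contains $x$, and *outward* otherwise. An outward signal has exactly one guard.

**Lemma B.5 (Agreement of Signals).**

*(a) The signal of a mixture has agreement $1/2$ with any signal of another announcement.*

*(b) Plain or outward signals of $d\geq2$ distinct announcements have agreement at most $2(5/18)^{d/2}$. For $d\ge3$, this is at most $\kappa_d$.*

*(c) Take one signal of $m=xy$ and one of $m'=xw$, where $w\ne y$. Assume that any inward signal among them has the other announcement as a guard. Then their agreement is at most the corresponding entry below.*

| | inward | plain | outward |
|---|---|---|---|
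| **inward** | $1/3$ | $1/3$ | $4/9$ |
| **plain** | $1/3$ | $1/2$ | $1/2$ |
| **outward** | $4/9$ | $1/2$ | $5/9$ |

*Proof.* (a) A mixture is never a guard, so no other signal uses its sign.

(b) Group the outward signals by their guard, and put each plain signal in a group of its own. A guard $zw$ does not contain $x$, so it is not one of the $d$ announcements. It can belong only to $xz$ and $xw$. Thus the groups are independent and have size at most two.

A single signal votes $+1$ with probability $1/2\le\sqrt{5/18}$. Two signals with a common guard both vote $+1$ with probability $\frac12\big(\frac49+\frac19\big)=\frac5{18}$. The value $-1$ is symmetric, so the first bound follows. The second holds for $d=3,4$ by direct evaluation. It extends to all $d\ge3$ because $\kappa_{d+2}/\kappa_d\ge3/5>5/18$.

(c) A plain signal is independent of a plain or outward signal of the other announcement. The entry for two outward signals follows from (b). For the remaining entries, let $W$ be the vote of an inward signal of $m$, and let $W'$ be the other vote. Their agreement is $(1+\mathbb E[WW'])/2$.

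If $W'$ is plain, (B.4) gives $\mathbb E[WW']=-1/3$.

If $W'$ has a single guard $r$, then $\mathbb E[WW']=-\frac29-\frac13\mathbb E[Ws_r]$. This equals $-4/9$ in the inward case $r=m$. It is at most $-1/9$ in the outward case. By symmetry, this also covers two inward signals when $W$ has a single guard.

It remains to consider guard sets $\{m',r\}$ for $W$ and $\{m,r'\}$ for $W'$. If $s_m\ne s_{m'}$, neither sign is reversed and the votes differ. Condition on $s_m=s_{m'}$.

- If $r=r'$, exactly one sign is reversed with probability $\frac12\cdot\frac23=\frac13$.
- If $r\ne r'$, then with probability $1/2$ exactly one of $s_r,s_{r'}$ equals $s_m$. In that event, exactly one sign is reversed with probability $2/3$.

In both cases the agreement is at most $\frac12\cdot\frac23=\frac13$. ∎

### B.3 The Protocol

**Lemma B.6 (Codebooks).** *There is $\ell_0=O_\delta(\log K)$ with the following property for every $\ell\ge\ell_0$. One can fix $\ell$ outcomes of the experiment in Section B.1 so that any collection of at most $J$ states votes unanimously on at most a fraction $\operatorname{agr}+\delta$ of them, where $\operatorname{agr}$ is the agreement of the collection. The same holds for the signals in Section B.2.*

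Choose $n_A,n_B\ge\ell_0$ of order $O_{a,\delta}(\log K)$ with $n_A/(n_A+n_B)=a$. Lemma B.6 gives every state a word of length $n_A$ and every signal a word of length $n_B$. We will repeatedly use the following consequence:

> If at most $J$ words all match a received word, then its delivered fraction is at most their agreement plus $\delta$.

Bob maintains a set $S_t$ of candidates, starting from $S_0=[K]$. He also maintains scores $G_{xy}$, initially zero. Alice has input $x$ and maintains a set $\mathcal L_t$ of announcements, where $\mathcal L_0$ contains all of them. Each round $t=1,\dots,T$ has three steps.

**Step 1: Bob sends the word of a signal $(m_t,A_t)$.** The set $A_t$ is empty unless stated otherwise.

- If $|S_{t-1}|\ge J$, then $m_t$ is a fixed mixture.
- If $3\le|S_{t-1}|<J$, let $\pi_t$ be the distribution on pairs inside $S_{t-1}$ with $\pi_t(vz)\propto\exp(\delta G_{vz})$. Then $m_t$ is a mixture on these pairs within total variation distance $\delta$ of $\pi_t$. It exists because $Q\ge J^2/\delta$.
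- If $|S_{t-1}|=2$, then $m_t$ is the pair $S_{t-1}$. For each $v\in m_t$, Bob examines the states with input $v$ in the set $\mathcal C_{t-1}$ from Step 3. If they are all contested with one common list $\{m_t,m'\}$, he puts $m'$ in $A_t$.
- If $|S_{t-1}|=1$, then $m_t=m_{t-1}$.

**Step 2: Alice updates her state and sends its word.** She calls a signal $(m,A)$ *possible* if all of the following hold.

- The announcement $m$ is a mixture or a pair containing $x$.
- The word of the signal matches what she has just received.
- If some guard $m'\in A$ contains $x$, then $\mathcal L_{t-1}=\{m,m'\}$.

Let $\mathcal L_t$ be the set of announcements that have a possible signal. If $\mathcal L_{t-1}$ contains only pairs, she intersects $\mathcal L_t$ with $\mathcal L_{t-1}$.

Her state $\alpha_t$ is long if $|\mathcal L_t|>L$, and has list $\mathcal L_t$ otherwise. If it is contested, she sets $b_t(m)=1$ exactly when every possible signal of $m$ is outward.

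**Step 3: Bob decodes.** Let $\mathcal C_t$ consist of the states that have their input in $S_{t-1}$, cover $m_t$, and match what he has just received. Let $S_t$ be the set of their inputs. For $v\in S_t$, let $h_t(v)$ be the largest value of $h$ among the states in $\mathcal C_t$ with input $v$.

Let $\beta_t$ and $\eta_t$ be the delivered fractions of Alice's and Bob's words. We call $t$ a *boosting round* if $S_t=S_{t-1}$ and $3\le|S_t|<J$. In a boosting round, Bob adds
$$
g_t(vz)=4\beta_t+h_t(v)+h_t(z)-2
$$
to the score of every pair $vz$ inside $S_t$.

**Lemma B.7 (Invariants).** *In every round of an execution with input $x$, Bob's signal is possible, $m_t\in\mathcal L_t$, $\alpha_t\in\mathcal C_t$ and $x\in S_t$. If $\alpha_t$ is not contested, then*
$$
\eta_t\le h(\alpha_t)+2\delta. \tag{B.5}
$$

*Proof.* We use induction on $t$. If $m_t$ is a pair, it contains $S_{t-1}$ and hence $x$. If Bob uses a guard $m'$ containing $x$, then $\mathcal L_{t-1}=\{m_t,m'\}$, because $\alpha_{t-1}\in\mathcal C_{t-1}$. So his signal is possible.

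If $\mathcal L_{t-1}$ contains only pairs, then $m_{t-1}$ is a pair. Bob never changes his announcement once it is a pair, so the intersection in Step 2 keeps $m_t$. Thus $m_t\in\mathcal L_t$, which gives $\alpha_t\in\mathcal C_t$ and $x\in S_t$.

Inequality (B.5) is trivial if $|\mathcal L_t|=1$. If $|\mathcal L_t|=2$, the list contains a mixture and Lemma B.5(a) applies. If $|\mathcal L_t|\ge3$, then $\mathcal L_{t-1}$ did not consist of two pairs, so no possible signal is inward. For $d=|\mathcal L_t|\le L$, Lemma B.5(b) gives $\eta_t\le\kappa_d+\delta$. For a long state, we apply it to $L$ of the announcements and obtain $\eta_t\le\kappa_L+\delta\le2\delta$. ∎

For the rest of this appendix, fix two executions with inputs $x\ne y$ that give Bob the same view. They share $\beta_t$, $S_t$, $\mathcal C_t$ and Bob's signals. By Lemma B.7, $x,y\in S_t$ for all $t$. Let $\eta_t^x$ and $\eta_t^y$ be the values of $\eta_t$ in the two executions, and define
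$$
\Delta_t=4\beta_t+\eta^x_t+\eta^y_t-2 .
$$

### B.4 Rounds with at Least Three Candidates

**Lemma B.8.** *The sum of $\Delta_t$ over the boosting rounds is at most $32\delta T$.*

*Proof.* In a boosting round, choose for each $v\in S_t$ a state in $\mathcal C_t$ attaining $h_t(v)$. There are fewer than $J$ of these states, and they all match the received word. Lemmas B.3 and B.6 give $\mathbb E_{m_t}[g_t]\le4\delta$. Since $g_t$ takes values in $[-2,4]$, it follows that $\mathbb E_{\pi_t}[g_t]\le10\delta$.

Let $\Phi$ be the sum of $\exp(\delta G_{vz})$ over all pairs of current candidates. When the number of candidates first drops below $J$, all scores are zero, so $\Phi\le J^2$. Removing candidates does not increase $\Phi$. By the inequality $e^s\le1+s+s^2$ for $|s|\le1$, a boosting round multiplies $\Phi$ by
$$
\mathbb E_{\pi_t}\big[e^{\delta g_t}\big]\le1+10\delta^2+16\delta^2\le e^{26\delta^2}.
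$$
The pair $xy$ is never removed. Its final score therefore satisfies
$$
G_{xy}\le\frac{2\ln J}\delta+26\delta T\le28\delta T .
$$
In a boosting round, Alice's state covers a mixture, so it is not contested in either execution. By (B.5), $\Delta_t\le g_t(xy)+4\delta$. Summing over the boosting rounds proves the lemma. ∎

### B.5 Rounds with Two Candidates

Call $t$ a *pair round* if $S_{t-1}=\{x,y\}$. These rounds form a final segment of the protocol, and Bob announces $m=xy$ in all of them.

**Lemma B.9.** *The sum of $\Delta_t$ over the pair rounds is at most $14\delta T$.*

*Proof.* The votes $D_{xy}$ and $D_{yx}$ belong to the two states with list $\{xy\}$. They therefore define two complementary words of Alice's codebook. Let $c_t^x$ be the fraction of Alice's positions in round $t$ that are delivered and carry the value $-D_{xy}$. Define $c_t^y$ symmetrically. Then $\beta_t=c^x_t+c^y_t$, so it suffices to prove
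$$
\sum_{t\text{ a pair round}}(4c_t^x+\eta_t^x-1)\le7\delta T . \tag{B.6}
$$
We work in the execution with input $x$ and drop the superscripts. At every position counted by $c_t$, all the words in $\mathcal C_t$ agree with the word of $D_{yx}$. Lemma B.6 therefore transfers the bounds of Lemma B.4 to $c_t$, with an additive error $\delta$.

If $\alpha_t$ is not contested, Lemma B.4(a) and (B.5) give $4c_t+\eta_t-1\le6\delta$.

Once Alice's list contains only pairs, it can only shrink. Hence her contested rounds, if there are any, form an interval $[t_1,t_2]$ with one list $\{m,m'\}$. On this interval, put
$$
\sigma_t=b_t(m)-b_t(m')\in\{-1,0,1\}.
$$
The state $\alpha_t$ picks $m'$ with probability $\frac12+\frac{\sigma_t}{12}$. We claim that, for $t_1\le t<t_2$,
$$
4c_t+\eta_{t+1}\le1+\frac{\sigma_t-\sigma_{t+1}}9+5\delta . \tag{B.7}
$$
In round $t+1$, both $m$ and $m'$ have possible signals. By the definition in Step 2, these signals satisfy the assumption of Lemma B.5(c).

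*Case 1: Bob's signal in round $t+1$ is inward.* Then $b_{t+1}(m)=0$, so $\sigma_{t+1}=-b_{t+1}(m')$. If $b_{t+1}(m')=0$, then $m'$ has a possible signal that is plain or inward, and $\eta_{t+1}\le1/3+\delta$. Otherwise $\eta_{t+1}\le4/9+\delta$. Together with Lemma B.4(b), this gives
$$
\eta_{t+1}\le\frac13-\frac{\sigma_{t+1}}9+\delta,\qquad 4c_t\le\frac23+\frac{\sigma_t}9+4\delta .
$$
Their sum is (B.7).

*Case 2: Bob's signal in round $t+1$ is not inward.* Then Bob did not use $m'$ as a guard, although $\alpha_t\in\mathcal C_t$. So $\mathcal C_t$ contains another state with input $x$ that is long or has a different list. This state covers $m$. By Lemma B.4(c) and $\sigma_t\ge-1$,
$$
4c_t\le\frac13+\frac{\sigma_t}{18}+4\delta\le\frac7{18}+\frac{\sigma_t}9+4\delta .
$$
If $\sigma_{t+1}=1$, then $m'$ has a possible signal that is plain or inward, so $\eta_{t+1}\le1/2+\delta$. If $\sigma_{t+1}\le0$, we use the largest entry of the table, which gives $\eta_{t+1}\le5/9+\delta$. In both situations,
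$$
\eta_{t+1}\le\frac{11}{18}-\frac{\sigma_{t+1}}9+\delta .
$$
Adding the two bounds gives (B.7).

Now sum (B.7) over $t_1\le t<t_2$. The terms in $\sigma$ telescope to at most $2/9$. The two remaining terms contribute $4c_{t_2}+\eta_{t_1}-1\le4$. Including the rounds that are not contested, the left side of (B.6) is at most $6\delta T+5\le7\delta T$. ∎

### B.6 Proof of Theorem 3.1

Every round is of one of four kinds.

1. Rounds with $|S_t|\ge J$. Lemmas B.1 and B.6 give $\beta_t\le2\delta$, so these contribute at most $8\delta T$ to $\sum_t\Delta_t$.
2. Rounds with $|S_t|<J$ and $S_t\ne S_{t-1}$. There are at most $J$ of them, and they contribute at most $4J\le\delta T$.
3. Boosting rounds, which contribute at most $32\delta T$ by Lemma B.8.
4. Pair rounds, which contribute at most $14\delta T$ by Lemma B.9.

Thus $\sum_t\Delta_t\le55\delta T$. Let $\bar\beta$ be the average of $\beta_t$ over the rounds, and let $\bar\eta$ be the average of $(\eta^x_t+\eta^y_t)/2$. We have shown that $2\bar\beta+\bar\eta\le1+28\delta$.

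Averaged over the two executions, the fraction of all bits that are delivered is
$$
a\bar\beta+(1-a)\bar\eta\le\max\Big\{\frac a2,\,1-a\Big\}\,(2\bar\beta+\bar\eta)\le1-\min\Big\{a,\,1-\frac a2\Big\}+28\delta .
$$
Since $28\delta<\varepsilon$, at least one of the two executions has more than a fraction $\min\{a,1-a/2\}-\varepsilon$ of its bits erased.

Consequently, all executions within the budget that produce a given view of Bob have the same input. Bob outputs that input. The protocol has share $a$, uses $T=O_\varepsilon(1)$ rounds, and has length $T(n_A+n_B)=O_{a,\varepsilon}(\log K)$. ∎

## C Proof of the Upper Bound

*Proof of Theorem 3.2.* If the adversary erases all of Alice's bits, Bob's view does not depend on the input. Hence $\theta<a$.

Alternatively, the adversary erases all of Bob's bits. Alice's transmission is then a word of length $an$ that depends only on her input. Each position separates at most $K^2/4$ of the $\binom K2$ pairs of inputs. So some two of these words differ in at most $anK/(2(K-1))$ positions. Erasing those positions as well makes the two inputs indistinguishable. Hence
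$$
\theta<1-a+\frac{aK}{2(K-1)}=1-\frac a2+\frac a{2(K-1)} .\qquad∎
$$

## D Other Missing Proofs

*Proof of Lemma 4.1.* Let $q=|N|+1$, and let $v$ be the vote vector on $N\cup\{x\}$. Its coordinates are exchangeable. The quantity $(\sum_z v_z)^2$ equals $0$ for even $q$ and $1$ for odd $q$. Expanding the square, as in Zou and Xu (2026), gives $\mathbb E[v_xv_y]=-1/(q-1)$ and $-1/q$, respectively. In both cases,
$$
\mathbb P[v_x=v_y]=\frac{1-\kappa_{|N|}}2 .
$$
The vector is monotone in the labels, so $v_x\ne v_y$ implies $v_x=D_{xy}$. On the event $v_x=v_y$, exchanging $u_x$ and $u_y$ keeps their common vote and negates $D_{xy}$. Thus $v_x\ne D_{xy}$ on exactly half of this event. ∎

*Proof of Lemma B.6.* There are at most $K^2+K^{2Q}$ announcements. Hence there are at most $K^c$ states and at most $K^c$ signals, for some $c$ depending only on $\delta$. There are at most $K^{cJ}$ collections to consider.

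Sample $\ell$ independent outcomes. By Hoeffding's inequality, a fixed collection violates the bound with probability at most $e^{-2\delta^2\ell}$. For $\ell>cJ\ln K/(2\delta^2)$, the union bound leaves a sample with no violation. ∎

*Proof of Theorem 3.3.* Let $\varepsilon\to0$ in Theorem 3.1 and $K\to\infty$ in Theorem 3.2. This gives $\mathfrak R(a)=\min\{a,1-a/2\}$. In particular, $\mathfrak R\ge\mathfrak R(2/3)=2/3$. For every share, the bound in Theorem 3.2 is at most $2/3+1/(2(K-1))$, so $\mathfrak R\le2/3$. ∎
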